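# Counting Failures in the First Draft: A Short Proof of the DistillSpec Acceptance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding (SD) is fast when a large *target* model accepts most of the tokens proposed by a small *draft* model. The main theorem of DistillSpec (Zhou et al., 2024) bounds the acceptance rate in terms of a distillation loss measured on the draft's own samples. We prove this bound from one observation: on every run of SD with maximum length $T$, the number of rejections is at most $T$ times the number of tokens of the *first* draft that fail verification. Taking expectations finishes the proof. For outputs of length $T$ and loss $\epsilon$, we obtain the announced bound $1-T\epsilon$, which is optimal, whereas the original argument reaches only $1-2T\epsilon$. For variable lengths, the printed statement needs one correction: the loss must stay inside the expectation over inputs. We prove the corrected statement with the printed constant, and show that the uncorrected one is false.

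## 1 Introduction

Sampling from a large language model takes one forward pass per token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) saves many of these passes by letting a small model guess ahead while the large model checks the guesses in parallel. To make the guesses better, Zhou et al. (2024) train the small model by knowledge distillation (KD) on *on-policy* data, that is, on its own generations.

The training loss is then an average over draft outputs, while the acceptance rate $\alpha(x)$ on input $x$ is an average over target outputs. Theorem 4.1 of Zhou et al. connects the two. Let $\epsilon(x)$ be the on-policy total variation loss, $\epsilon=\mathbb E_x[\epsilon(x)]$ its mean, and $L_p(x)\le T$ the expected length of the target output. The theorem is printed as

$$
\mathbb E_x[\alpha(x)]\ \ge\ 1-T\cdot\mathbb E_x\Big[\frac{T}{L_p(x)}\Big]\,\epsilon, \tag{1}
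$$

together with the special case $\mathbb E_x[\alpha(x)]\ge 1-T\epsilon$ for target outputs of length $T$.

The published proof uses three lemmas, a variational form of total variation, hybrid samplers that switch between the models, and two telescoping sums. It ends at $\alpha(x)\ge 1-2T^2\epsilon(x)/L_p(x)$ and then averages over $x$. The result differs from (1) in two ways: it has an extra factor $2$, and it has the expectation of a product where (1) has a product of expectations. We show that the first difference can be removed and the second cannot.

This note makes three contributions:

(i) We give a proof that consists of one inequality between two counts, followed by linearity of expectation (§4, Appendix A.2). It uses no hybrids, telescoping or change of measure, and it loses no factor $2$.

(ii) We prove the fixed-length bound $1-T\epsilon$ exactly as printed, and show that it is attained (§5.1).

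(iii) We show that (1), read literally as a product of two averages, is false, even up to a constant factor (§5.2). We therefore prove it with $\epsilon(x)$ inside the expectation, and determine what the product of averages does guarantee (Corollary 4.1).

## 2 Related Work

**Theory of speculative decoding.** The single-token identities that we use are due to Leviathan et al. (2023) and Chen et al. (2023). Sun et al. (2023) interpret verification as an optimal coupling. Yin et al. (2024, Theorem 1) express the expected number of rejections as a sum of total variation distances along target outputs. Sharma (2026) bounds the accepted length of a single block by additive token-level losses on target samples. For the total variation loss, that bound amounts to a union bound over the block, and is a relative of our count. The proof of Zhou et al. (2024) is the only one we know of for their theorem, which concerns all rounds of decoding and a loss on draft samples.

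**Error compounding in imitation learning and KD.** The idea of charging the whole horizon to the first mistake comes from Ross and Bagnell (2010). Our examples also follow their pattern of a mistake from which there is no recovery. Schulman et al. (2015) use a coupling version of the idea for stochastic policies. In KD, sequence-level total variation is bounded by a sum of token-level distances in Wen et al. (2023, Theorem 1(b)) and, through hybrids, in Wu et al. (2026, Lemma 1).

These tools could be assembled into a three-stage proof of Theorem 4.1 below. One would write the rejection count as an expectation under the target, prove the sequence-level bound, and use it to change measure from target to draft. We need none of these stages, because we apply the first-mistake idea to the decoding algorithm itself. Its first draft is already an on-policy sample, so there are no sequence distributions to compare and no coupling to construct.

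## 3 Background: Drafting and Verification

**Notation.** The vocabulary is finite. Given an input $x$ and a prefix $s$, the target and draft models have next-token distributions $p(\cdot\mid s)$ and $q(\cdot\mid s)$, where we suppress $x$. A sequence is *finished* once it ends with the token $\mathtt{EOS}$ or has length $T$. Its length $|y|$ includes $\mathtt{EOS}$, so $1\le |y|\le T$. We write $p_{\le T}$ and $q_{\le T}$ for the laws of finished sequences under the two models, and set

$$
L_p(x):=\mathbb E_{y\sim p_{\le T}}|y|,\qquad d(s):=\tfrac12\sum_v\big|p(v\mid s)-q(v\mid s)\big| .
$$

**Speculative sampling.** Zhou et al. define the acceptance rate through SD with unlimited block size. Starting from the empty output, this process repeats the following round until the output is finished.

1. *Draft.* Extend the current output to a finished sequence $z$ by sampling from $q$.
2. *Test.* For every new position $t$, draw an independent uniform $u_t\in[0,1]$. The token $z_t$ **fails** if $u_t>p(z_t\mid z_{<t})/q(z_t\mid z_{<t})$.
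3. *Commit.* If no token fails, accept all of them. Otherwise let $t$ be the first failing position. Accept the new tokens before $t$, **reject** $z_t$, and discard the later ones. Replace $z_t$ by a sample from the distribution proportional to $\big(p(\cdot\mid z_{<t})-q(\cdot\mid z_{<t})\big)_+$.

A round can thus have many failures, but at most one rejection. Two standard facts are verified in Appendix A.1: a token drafted after the prefix $s$ fails with probability $d(s)$, and the final output has law $p_{\le T}$.

**Efficiency measure.** The acceptance rate $\alpha(x)$ is the expected number of accepted tokens divided by the expected output length. Let $R$ be the total number of rejections over all rounds. Each output token is either accepted or replaces a rejected token, so

$$
\alpha(x)=1-\frac{\mathbb E[R]}{L_p(x)} . \tag{2}
$$

## 4 Main Result: On-Policy Loss Controls Acceptance

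**The loss.** For an input distribution $X$, the on-policy KD loss is

$$
\epsilon(x):=\mathbb E_{z\sim q_{\le T}}\Big[\frac1{|z|}\sum_{t=1}^{|z|}d(z_{<t})\Big],\qquad \epsilon:=\mathbb E_{x\sim X}[\epsilon(x)] . \tag{3}
$$

**Theorem 4.1.** *For all draft and target models and every input $x$, we have $\alpha(x)\ge 1-T^2\epsilon(x)/L_p(x)$. Consequently,*

$$
\mathbb E_{x\sim X}[\alpha(x)]\ \ge\ 1-T\cdot\mathbb E_{x\sim X}\Big[\frac{T}{L_p(x)}\,\epsilon(x)\Big]. \tag{4}
$$

*In particular, if every target output has length $T$, then $\mathbb E_{x\sim X}[\alpha(x)]\ge 1-T\epsilon$.*

The proof is in Appendix A.2, and its idea is as follows. The first draft is a sample from $q_{\le T}$, so on average it contains at most $T\epsilon(x)$ failing tokens. If it contains none, decoding ends without a rejection. If it contains some, there are still at most $T$ rejections in total. The later rounds never have to be examined.

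**Separating loss from length.** Let $B:=T\cdot\mathbb E_x[T/L_p(x)]\,\epsilon$ be the error term in the printed inequality (1).

**Corollary 4.1.**

*(a) The printed bound $\mathbb E_x[\alpha(x)]\ge1-B$ holds whenever $\operatorname{Cov}_x\big(\epsilon(x),1/L_p(x)\big)\le0$. This includes the cases where $L_p(x)$ or $\epsilon(x)$ does not depend on $x$.*

*(b) It holds without any assumption if either of the two averages in $B$ is replaced by a supremum over inputs.*

*(c) With both averages kept, we always have $\mathbb E_x[\alpha(x)]\ge1-\sqrt B$.*

## 5 Examples

Two small examples show that these statements cannot be strengthened in the obvious ways. The calculations are in Appendix B.

### 5.1 Tightness at fixed length

**Proposition 5.1.** *For every $T\ge 1$ and $\epsilon\in[0,1/T]$, there are models whose outputs all have length $T$, whose on-policy loss is $\epsilon$, and whose acceptance rate is exactly $1-T\epsilon$.*

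### 5.2 Product of averages versus average of products

The loss can concentrate on rare inputs whose outputs are usually short. Averaging the loss and the inverse length separately then counts the rarity of those inputs twice.

**Proposition 5.2.** *For every $T\ge4$, there is an instance with two inputs and three tokens in which*

$$
1-\mathbb E_x[\alpha(x)]=\frac1{2T}\qquad\text{and}\qquad B<\frac{2}{T^2}.
$$

*Hence (1) fails. Moreover, no bound $1-\mathbb E_x[\alpha(x)]\le CB^{c}$ holds with absolute constants $C$ and $c>1/2$.*

So (1) cannot be repaired by a larger constant, and the exponent in Corollary 4.1(c) is optimal.

## 6 Conclusion

Speculative decoding begins by drawing an on-policy sample and testing its tokens, and the on-policy loss controls how many of those tests fail. This is enough to prove the DistillSpec guarantee, with the optimal constant at fixed length. When lengths vary across inputs, the guarantee weights the loss on each input by $T/L_p(x)$ before averaging. The qualitative conclusion of Zhou et al. is unaffected: for fixed $T$, the acceptance rate tends to one as the on-policy loss tends to zero.

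## References

C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. In *ICML*, 2023.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *AISTATS*, PMLR 9:661–668, 2010.

J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel. Trust region policy optimization. In *ICML*, 2015.

A. Sharma. TVP: TV is almost all you need for speculative decoding. arXiv:2611.00588, 2026.

Z. Sun, A. T. Suresh, J. H. Ro, A. Beirami, H. Jain, and F. Yu. SpecTr: Fast speculative decoding via optimal transport. In *NeurIPS*, 2023.

Y. Wen, Z. Li, W. Du, and L. Mou. f-Divergence minimization for sequence-level knowledge distillation. In *ACL*, 2023. arXiv:2307.15190.

J. Wu, Y. Wang, E. Su, C. Tang, and S. Tang. DAPD: Dual-anchored policy distillation. arXiv:2608.01735, 2026.

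M. Yin, M. Chen, K. Huang, and M. Wang. A theoretical perspective for speculative decoding algorithm. In *NeurIPS*, 2024. arXiv:2411.00841.

Y. Zhou, K. Lyu, A. S. Rawat, A. K. Menon, A. Rostamizadeh, S. Kumar, J.-F. Kagy, and R. Agarwal. DistillSpec: Improving speculative decoding via knowledge distillation. In *ICLR*, 2024. arXiv:2310.08461.

# Appendix

## A Proofs

### A.1 Standard facts about speculative sampling

For completeness, we check the two facts quoted in §3 (Leviathan et al., 2023), which the original proof also takes as background. Fix an unfinished prefix $s$ and abbreviate $p=p(\cdot\mid s)$ and $q=q(\cdot\mid s)$. A drafted token equals $v$ and passes its test with probability $\min(p(v),q(v))$. It therefore fails with probability

$$
1-\sum_v\min(p(v),q(v))=\sum_v\big(p(v)-q(v)\big)_+=d(s). \tag{A.1}
$$

Given that the output so far is $s$, the next proposal has law $q$, whether it continues a draft or opens a new one. By (A.1), the next output token is $v$ with probability $\min(p(v),q(v))+(p(v)-q(v))_+=p(v)$. Hence the output has law $p_{\le T}$.

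That token is a replacement with probability $d(s)$, so $\mathbb E[R]=\mathbb E_{y\sim p_{\le T}}\sum_{t\le|y|}d(y_{<t})$. We do not use this formula, but it confirms that (2) agrees with Eqs. 1 and 3 of Zhou et al.

### A.2 Counting failures in the first draft

*Proof of Theorem 4.1.* Fix $x$. Let $z\sim q_{\le T}$ be the draft of the first round, and let $F$ be the number of its tokens that fail, including those after the first failure. If $F=0$, the algorithm outputs $z$ and $R=0$. In all cases $R\le T$, since each rejection contributes one output token. Thus, on every run,

$$
R\le T F .
$$

Given that the draft has reached an unfinished prefix $z_{<t}$, its next token fails with probability $d(z_{<t})$. By linearity of expectation and $|z|\le T$,

$$
\mathbb E[R]\ \le\ T\,\mathbb E[F]\ =\ T\,\mathbb E_{z\sim q_{\le T}}\Big[\sum_{t=1}^{|z|}d(z_{<t})\Big]\ \le\ T^2\epsilon(x).
$$

By (2), this is the bound for $x$. Averaging over $x$ gives (4), and setting $L_p(x)=T$ gives the last claim. ∎

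### A.3 Averaging over inputs

*Proof of Corollary 4.1.* The error term in (4) equals $B+T^2\operatorname{Cov}_x(\epsilon(x),1/L_p(x))$, which gives (a). Bounding either factor inside the expectation in (4) by its supremum gives (b). For (c), since $0\le 1-\alpha(x)\le1$, Theorem 4.1 and the Cauchy–Schwarz inequality yield

$$
\mathbb E_x[1-\alpha(x)]\le\mathbb E_x\sqrt{1-\alpha(x)}\le\mathbb E_x\Big[\sqrt{T^2/L_p(x)}\,\sqrt{\epsilon(x)}\Big]\le\sqrt B. \qquad ∎
$$

## B Details of the Examples

Both examples use the vocabulary $\{\mathtt a,\mathtt b,\mathtt{EOS}\}$.

### B.1 Fixed length

*Proof of Proposition 5.1.* Take a single input and put $\eta=T\epsilon$. The draft always emits $\mathtt b$. The target starts with $\mathtt a$ with probability $\eta$ and with $\mathtt b$ otherwise, and afterwards repeats the first token of the prefix.

Along the draft output $\mathtt b^T$, the distance $d$ is $\eta$ at the first position and $0$ elsewhere, so the loss is $\eta/T=\epsilon$. With probability $\eta$, the first proposal is replaced by $\mathtt a$, and then all $T$ positions are rejections. Otherwise there is no rejection. Hence $\mathbb E[R]=\eta T$ and $\alpha=1-T\epsilon$. ∎

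### B.2 Variable length

*Proof of Proposition 5.2.* The input is $x_1$ with probability $1/T$ and $x_0$ otherwise.

On $x_0$, both models always emit $\mathtt b$. Thus $L_p(x_0)=T$, $\epsilon(x_0)=0$ and $\alpha(x_0)=1$.

On $x_1$, put $\eta=1/(T-1)$ and define the models as follows.

| Position | Draft | Target |
|---|---|---|
| $1$ | $\mathtt b$ with probability $\eta$, otherwise $\mathtt{EOS}$ | same as the draft |
| $2$ | $\mathtt b$ | $\mathtt a$ |
| $3,\dots,T$ | $\mathtt b$ | the second token of the prefix |

The draft outputs $\mathtt b^T$ with probability $\eta$, and along this sequence $d$ is $1$ at position $2$ and $0$ elsewhere. Otherwise it outputs $\mathtt{EOS}$, with zero loss. SD outputs $\mathtt b\mathtt a^{T-1}$ with probability $\eta$, after $T-1$ rejections. Otherwise it outputs $\mathtt{EOS}$, with no rejection. Therefore

$$
\epsilon(x_1)=\frac1{T(T-1)},\qquad L_p(x_1)=1+\eta(T-1)=2,\qquad \alpha(x_1)=1-\frac{\eta(T-1)}{2}=\frac12 .
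$$

Averaging over the two inputs gives

$$
1-\mathbb E_x[\alpha(x)]=\frac1{2T},\qquad \epsilon=\frac1{T^2(T-1)},\qquad \mathbb E_x\Big[\frac T{L_p(x)}\Big]=\frac32-\frac1T .
$$

For $T\ge4$, it follows that

$$
B=\frac{3T-2}{2T^2(T-1)}<\frac2{T^2}\le\frac1{2T},
$$

which contradicts (1). For instance, at $T=4$ the mean acceptance rate is $42/48$, while (1) asserts at least $43/48$. Finally, a bound $CB^c$ with $c>1/2$ would give $1/(2T)\le C(2/T^2)^c$, which is false for large $T$. ∎

The zero probabilities in this example are inessential. All quantities involved are continuous in the finitely many next-token probabilities, so the strict violation of (1) persists for nearby models with full support.
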